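# A Short Proof of the Regret Bounds for STARC Metrics, with Applications to Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** To judge a learnt reward function, one needs a distance between rewards that reflects the cost of optimising the wrong one. Skalse and Abate (2024) base their quantitative study of inverse reinforcement learning (IRL) on the theorem that STARC metrics are *sound* and *complete*: they bound worst-case regret from above and from below. In this paper, we give a short and elementary proof of this theorem for every STARC metric. The lower bound, previously obtained from Invariance of Domain and several estimates on angles, comes from averaging two differences of occupancy measures. For one natural STARC metric, the argument gives the optimal constants, 1/2 and 1, in every environment. It also characterises the rewards that order policies alike. We then give short derivations of the principal results on partial identifiability and misspecification.

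## 1. Introduction

This section describes the theorem we prove, its relation to earlier work, and the layout of the paper.

### 1.1 Background and Context

Suppose that the true reward is $R_1$, but that we optimise a learnt reward $R_2$. A change of policy that does not lower the return under $R_2$ may still lower the return under $R_1$. The largest such loss is the *worst-case regret*. A STARC metric estimates this loss by removing the parts of each reward that do not affect comparisons between policies, normalising what remains, and measuring a distance.

Skalse and Abate (2024, Section 4.2) prove that every such distance agrees with normalised worst-case regret up to constant factors. Their article contains many results, and we take this one as its main theorem: it has the longest proof, and it gives their quantitative conclusions about IRL their meaning. We also reprove their principal theorems on identifiability and misspecification.

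Our idea is to measure a reward by the *range* of returns it assigns to policies. Range and regret are maxima of linear functions over the same symmetric convex set, with one extra constraint for regret. They can therefore be compared directly.

### 1.2 Related Work

STARC metrics and their regret bounds originate with Skalse et al. (2024), following the EPIC distance of Gleave et al. (2021). The completeness proof in Skalse and Abate (2024) uses Invariance of Domain to find a Euclidean ball of occupancy measures. It also needs three geometric lemmas, concerning chords of a convex body, angles between standardised rewards, and the distortion of angles by a linear map. We need none of these steps, and we know of no earlier proof that avoids this kind of angle estimate. The observation that the range is a norm on canonicalised rewards is theirs, and our soundness argument is a condensed form of theirs. The main saving is in completeness.

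The description of occupancy measures by flow constraints is classical (Puterman, 1994). Schlaginhaufen and Kamgarpour (2023, 2024) use it to study rewards modulo potential shaping, and obtain two-sided bounds on *regularised* suboptimality. Karwowski et al. (2024) study Goodhart's law through angles on the same polytope, and Fluri et al. (2024, Appendix D) give an elementary upper bound on regret. By contrast, we need a lower bound on unregularised regret for every STARC metric.

Our key estimate is a one-sided version of a lemma of Phelps (1960), which says that unit functionals with nearly the same kernel are close up to sign. Cardwell (2006) gives an alternative to its original Hahn–Banach proof. Our change of normalisation is the argument behind the inequality of Massera and Schäffer (1958). We prove both estimates directly.

The statements about IRL are due to Skalse and Abate (2024), building on Skalse et al. (2023) and Skalse and Abate (2023). For entropy-regularised policies, identification up to shaping appears in Cao et al. (2021), with an econometric antecedent in Magnac and Thesmar (2002). We use the same familiar device of replacing a reward by its advantage function.

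### 1.3 Contributions and Structure of This Article

Section 2 fixes notation. Section 3 states the main theorem and the two lemmas on which it rests. Sections 4 and 5 treat partial identifiability and misspecification, and Section 6 discusses the scope of the argument. All proofs are in Appendix A. The whole proof of the main theorem is in Appendix A.1, and assumes only linear algebra and elementary facts about finite-dimensional normed spaces.

## 2. Technical Background

Here we collect our assumptions and the standard definitions.

### 2.1 Reinforcement Learning

Fix finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a transition function $\tau$, an initial distribution $\mu_0$, and a discount $\gamma\in(0,1)$. As in Skalse and Abate (2024), every state is assumed reachable. Let $\Pi$ be the set of stationary stochastic policies, and let $\mathcal R$ be the vector space of rewards $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$.

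Write $\bar R(s,a)=\sum_{s'}\tau(s'\mid s,a)R(s,a,s')$. For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, put $R\cdot x=\sum_{s,a}\bar R(s,a)x(s,a)$. The *occupancy measure* and the *return* of a policy are
$$
\eta^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(S_t=s,A_t=a),\qquad J_R(\pi)=R\cdot\eta^\pi .
$$
Let $\Omega=\{\eta^\pi:\pi\in\Pi\}$. A reward is *trivial* if $J_R$ is constant.

### 2.2 Reward Transformations

*Potential shaping* (Ng et al., 1999) adds $\gamma\Phi(s')-\Phi(s)$ to a reward, for some $\Phi\in\mathbb R^{\mathcal S}$. An *$S'$-redistribution* is any change to $R$ that leaves $\bar R$ fixed. Define
$$
(B\Phi)(s,a)=\Phi(s)-\gamma\sum_{s'}\tau(s'\mid s,a)\Phi(s'),\qquad
N=\{R\in\mathcal R:\bar R\in\operatorname{Im}B\}.
$$
Shaping subtracts $B\Phi$ from $\bar R$. Hence two rewards differ by potential shaping and $S'$-redistribution exactly when their difference lies in the subspace $N$.

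### 2.3 Behavioural Models

For $v\in\mathbb R^{\mathcal A}$, let $h_0(v)=\max_a v_a$, and let $h_\alpha(v)=\alpha\log\sum_a\exp(v_a/\alpha)$ for $\alpha>0$. Each $h_\alpha$ is 1-Lipschitz in the maximum norm. By the contraction principle, the Bellman equations
$$
Q(s,a)=\bar R(s,a)+\gamma\sum_{s'}\tau(s'\mid s,a)V(s'),\qquad V(s)=h_\alpha(Q(s,\cdot)) \tag{1}
$$
have a unique solution. Put $A^\alpha_R(s,a)=Q(s,a)-V(s)$. The three standard behavioural models are:

- *Boltzmann rationality:* $b_\beta(R)=\operatorname{softmax}(\beta A^0_R)$, with $\beta>0$.
- *Maximal causal entropy:* $e_\alpha(R)=\operatorname{softmax}(A^\alpha_R/\alpha)$, with $\alpha>0$.
- *Optimality:* $o^\star(R)=\{(s,a):A^0_R(s,a)=0\}$, the set of optimal state–action pairs.

The softmax is taken separately in each state. We write $\Pi^+$ for the policies that give every action positive probability in every state.

## 3. Comparing Reward Functions

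We first compare regret with range, and then pass to arbitrary STARC metrics.

### 3.1 Range and Regret

Define the *range* of a reward and the *worst-case regret* of a pair of rewards by
$$
\|R\|=\max_\pi J_R(\pi)-\min_\pi J_R(\pi),
$$
$$
\operatorname{Reg}(R_1,R_2)=\max\{J_{R_1}(\pi_1)-J_{R_1}(\pi_2):J_{R_2}(\pi_2)\ge J_{R_2}(\pi_1)\}.
$$
The following standard lemma shows that these extrema are attained. It contains everything about the environment that the main theorem requires.

**Lemma 1.** *The set $\Omega$ is compact and convex, and $\|\cdot\|$ is a seminorm on $\mathcal R$ that vanishes exactly on $N$.*

Our key estimate is the following.

**Lemma 2.** *For all rewards, $\operatorname{Reg}(R_1,R_2)\le\|R_1-R_2\|$. If $\|R_1\|=\|R_2\|$, then also*
$$
\operatorname{Reg}(R_1,R_2)\ge\tfrac12\|R_1-R_2\|.
$$

Informally, we start from the change of policy on which the two rewards disagree most, and mix it with a second change so that $R_2$ does not object to the result. Because the ranges are equal, this correction can be made at no cost beyond the factor of two from mixing.

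### 3.2 STARC Metrics

The next two definitions are those of Skalse and Abate (2024), in our notation.

**Definition 3.** A *canonicalisation function* is a linear map $c:\mathcal R\to\mathcal R$ with kernel $N$ such that $c(R)-R\in N$ for all $R$. Given a norm $n$ on $\operatorname{Im}c$, set $\sigma(R)=c(R)/n(c(R))$ when $c(R)\ne0$, and $\sigma(R)=0$ otherwise. Let $m$ be a metric on $\operatorname{Im}\sigma$ that lies between two positive multiples of the distance induced by some norm. Then
$$
d(R_1,R_2)=m(\sigma(R_1),\sigma(R_2))
$$
is a *STARC metric*. It is a pseudometric on $\mathcal R$, since $m$ is a metric.

**Definition 4.** A pseudometric $d$ on $\mathcal R$ is *sound* if, for some $U>0$ and all $R_1,R_2$,
$$
\operatorname{Reg}(R_1,R_2)\le U\,\|R_1\|\,d(R_1,R_2).
$$
It is *complete* if it vanishes on pairs of trivial rewards and, for some $L>0$ and all $R_1,R_2$,
$$
\operatorname{Reg}(R_1,R_2)\ge L\,\|R_1\|\,d(R_1,R_2).
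$$

We can now state the main theorem.

**Theorem 5.** *Every STARC metric is both sound and complete.*

The constants depend only on how $n$ and $m$ compare with the range. If we use the range for both, they do not depend on the environment at all.

**Corollary 6.** *The STARC metric with $n=\|\cdot\|$ and $m(u,v)=\|u-v\|$ satisfies Definition 4 with $L=1/2$ and $U=1$. Both constants are optimal in every environment that has a non-trivial reward.*

### 3.3 Equivalent Reward Functions

Call two rewards *ORD-equivalent* if their returns order $\Pi$ in the same way, and *OPT-equivalent* if they have the same optimal actions. The case of zero regret in Lemma 2 describes the first relation.

**Corollary 7.** *Rewards $R_1$ and $R_2$ are ORD-equivalent if and only if $R_1-\lambda R_2\in N$ for some $\lambda>0$.*

That is, they must differ by potential shaping, $S'$-redistribution, and positive scaling. This is an input to the earlier proof of Theorem 5, whereas our proof does not use it.

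## 4. Partial Identifiability

We next determine what each behavioural model reveals about the reward. In this section and the next, $|\mathcal A|\ge2$. A *fibre* of a function $f$ on $\mathcal R$ is a set of the form $\{R':f(R')=f(R)\}$.

### 4.1 Invariances of Policies

We regard functions on $\mathcal S\times\mathcal A$ as rewards that ignore $s'$. For $\alpha\ge0$, let $X_\alpha$ be the set of such functions $A$ with $h_\alpha(A(s,\cdot))=0$ for every $s$.

**Lemma 8.** *The coset $R+N$ meets $X_\alpha$ in exactly one point, namely $A_R^\alpha$.*

Say that $R_2$ is an *optimality-preserving transformation* of $R_1$ if, for some $\Phi$, the function $\bar R_2-B\Phi$ is non-positive and has zero set $o^\star(R_1)$. Lemma 8 handles all three models at once.

**Theorem 9.** *The maps $b_\beta$ and $e_\alpha$ are onto $\Pi^+$, and their fibres are exactly the cosets of $N$. Moreover, $o^\star(R_1)=o^\star(R_2)$ if and only if $R_2$ is an optimality-preserving transformation of $R_1$.*

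### 4.2 Transfer Learning

Let $d_{\tau,\gamma}$ be the *standard* STARC metric: $c$ is the orthogonal projection onto $N^\perp$, $n$ is the Euclidean norm, and $m$ is half the Euclidean distance. Its values lie in $[0,1]$. Call $\tau$ *non-trivial* if $\tau(\cdot\mid s,a)$ depends on $a$ for some $s$.

**Theorem 10.** *Let $f$ be a function on $\mathcal R$. Suppose that either*

1. *$f$ is invariant to $S'$-redistribution with some $\tau'\ne\tau$, or*
2. *$f$ is invariant to potential shaping with some $\gamma'\ne\gamma$, and $\tau$ is non-trivial.*

*Then every fibre of $f$ has diameter $1$ under $d_{\tau,\gamma}$, and some fibre contains rewards that are not OPT-equivalent under $\tau$ and $\gamma$.*

An ambiguity that is harmless in one environment can thus be maximal in another.

## 5. Misspecification

Suppose that a learner assumes the model $f$, while its data come from $g$. We use the notion of robustness of Skalse and Abate (2024).

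**Definition 11.** Let $d$ be a pseudometric on $\mathcal R$. Then $f$ is *$\epsilon$-robust to misspecification with $g$* if $f\ne g$, $\operatorname{Im}g\subseteq\operatorname{Im}f$, and $d(R_1,R_2)\le\epsilon$ whenever $f(R_1)=g(R_2)$ or $f(R_1)=f(R_2)$. For an equivalence relation $P$, *$P$-robust* means $0$-robust for the pseudometric that is $0$ on equivalent pairs and $1$ on other pairs.

### 5.1 Necessary and Sufficient Conditions

Let $F$ be the set of maps $f:\mathcal R\to\Pi^+$ such that, in every state, the most probable actions of $f(R)$ are exactly the optimal actions of $R$. A *selection* is a map $o$ such that each $o(R)$ is a subset of $o^\star(R)$ containing an action for every state.

**Theorem 12.** *Assume $g\ne f$ in (a)–(c).*

*(a) The model $f=b_\beta$ is ORD-robust to misspecification with $g$ if and only if there is a positive function $\psi$ with $g(R)=b_{\psi(R)}(R)$ for all $R$. The same holds with $e$ in place of $b$.*

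*(b) A model $f\in F$ that is onto $\Pi^+$, such as $b_\beta$, is OPT-robust to misspecification with $g$ if and only if $g\in F$.*

*(c) Let $f$ be $b_\beta$ or $e_\alpha$, and let $0\le\epsilon<1/2$. Then $f$ is $\epsilon$-robust to misspecification with $g$ under $d_{\tau,\gamma}$ if and only if every $R$ has an $R'$ with $g(R)=f(R')$ such that $c(R)$ and $c(R')$ are both zero, or are both non-zero and form an angle of at most $2\arcsin\epsilon$.*

*(d) The only selection that determines the OPT-class of the reward is $o^\star$, and it is not OPT-robust to any misspecification. No selection determines the ORD-class, unless $|\mathcal S|=1$ and $|\mathcal A|=2$.*

### 5.2 Misspecified Parameters

Finally, Theorem 10 rules out robustness to errors in the model of the environment.

**Theorem 13.** *For $i=1,2$, let $f_i$ be invariant to $S'$-redistribution with $\tau_i$, where $\tau_1\ne\tau_2$. Then, under any $\tau$ and $\gamma$, the model $f_1$ is not OPT-robust to misspecification with $f_2$, nor $\epsilon$-robust under $d_{\tau,\gamma}$ for any $\epsilon<1/2$. The same holds if instead $f_i$ is invariant to potential shaping with $\gamma_i$, where $\gamma_1\ne\gamma_2$, provided that $\tau$ is non-trivial.*

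## 6. Discussion

We close with what the argument shows and what it leaves aside.

### 6.1 Impact and Significance

Regret tracks the distance between normalised rewards because differences of occupancy measures form a symmetric convex set. Lemma 2 uses nothing else apart from compactness. It therefore holds for any policy class with a compact convex set of occupancy measures, such as the feasible policies of a constrained MDP, when range and regret are computed within that class.

### 6.2 Limitations and Further Work

For a general STARC metric, we have not optimised the constants, which may depend on the environment. The lower bound concerns arbitrary pairs of policies, as in the original theorem, and not only optimal ones. We do not revisit the remaining results of Skalse and Abate (2024), such as those on perturbations and restricted reward spaces. Theorem 12(c) states in terms of angles a condition that they write as a composition of three reward transformations.

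## References

- Cao, H., Cohen, S. N., and Szpruch, Ł. (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.
- Cardwell, A. E. (2006). A new proof of a lemma by Phelps. *Int. J. Math. Math. Sci.*, Article 28063.
- Fluri, L., Lang, L., Abate, A., Forré, P., Krueger, D., and Skalse, J. (2024). The perils of optimizing learned reward functions: low training error does not guarantee low regret. arXiv:2406.15753.
- Gleave, A., Dennis, M., Legg, S., Russell, S., and Leike, J. (2021). Quantifying differences in reward functions. *ICLR*. arXiv:2006.13900.
- Karwowski, J., Hayman, O., Bai, X., Kiendlhofer, K., Griffin, C., and Skalse, J. (2024). Goodhart's law in reinforcement learning. *ICLR*. arXiv:2310.09144.
- Magnac, T., and Thesmar, D. (2002). Identifying dynamic discrete decision processes. *Econometrica* 70, 801–816.
- Massera, J. L., and Schäffer, J. J. (1958). Linear differential equations and functional analysis, I. *Ann. of Math.* 67, 517–573.
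- Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: theory and application to reward shaping. *ICML*.
- Phelps, R. R. (1960). A representation theorem for bounded convex sets. *Proc. Amer. Math. Soc.* 11, 976–983.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Schlaginhaufen, A., and Kamgarpour, M. (2023). Identifiability and generalizability in constrained inverse reinforcement learning. *ICML*. arXiv:2306.00629.
- Schlaginhaufen, A., and Kamgarpour, M. (2024). Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*. arXiv:2406.01793.
- Skalse, J., and Abate, A. (2023). Misspecification in inverse reinforcement learning. *AAAI*. arXiv:2212.03201.
- Skalse, J., and Abate, A. (2024). Partial identifiability and misspecification in inverse reinforcement learning. arXiv:2411.15951.
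- Skalse, J., Farnik, L., Motwani, S. R., Jenner, E., Gleave, A., and Abate, A. (2024). STARC: a general framework for quantifying differences between reward functions. *ICLR*. arXiv:2309.15257.
- Skalse, J., Farrugia-Roberts, M., Russell, S., Abate, A., and Gleave, A. (2023). Invariance in policy optimisation and partial identifiability in reward learning. *ICML*. arXiv:2203.07475.

## Appendix A. Proofs

The proofs appear in the same order as the statements.

### A.1 Regret Bounds for STARC Metrics

Let $K=\Omega-\Omega$. Directly from the definitions,
$$
\|R\|=\max_{z\in K}R\cdot z,\qquad
\operatorname{Reg}(R_1,R_2)=\max\{R_1\cdot z:z\in K,\ R_2\cdot z\le0\}. \tag{2}
$$

**Proof of Lemma 1.** Every non-negative $\eta\in\mathbb R^{\mathcal S\times\mathcal A}$ can be written as $\eta(s,a)=w(s)\pi(a\mid s)$ for some policy $\pi$. Let $P_\pi$ be the state transition matrix of $\pi$. The equation $B^\top\eta=\mu_0$ then reads $w=\mu_0+\gamma P_\pi^\top w$. Its unique solution is $w=\sum_{t\ge0}\gamma^t(P_\pi^\top)^t\mu_0$, which corresponds to $\eta=\eta^\pi$. Hence
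$$
\Omega=\{\eta\ge0:B^\top\eta=\mu_0\}.
$$
This set is closed and convex. It is bounded because each of its elements has total mass $1/(1-\gamma)$. Thus $K$ is compact, convex, and symmetric about $0$, and (2) shows that $\|\cdot\|$ is a seminorm.

Clearly $K\subseteq\ker B^\top$. By reachability, the occupancy measure of the uniform policy is strictly positive, so adding any sufficiently small element of $\ker B^\top$ keeps it in $\Omega$. Therefore $K$ spans $\ker B^\top$. It follows that $\|R\|=0$ if and only if $\bar R\in(\ker B^\top)^\perp=\operatorname{Im}B$. ∎

**Proof of Lemma 2.** If $z\in K$ and $R_2\cdot z\le0$, then $R_1\cdot z\le(R_1-R_2)\cdot z\le\|R_1-R_2\|$. This is the upper bound.

For the lower bound, put $\delta=\|R_1-R_2\|$. If the common range is $0$, then both sides vanish. Otherwise, rescale so that $\|R_1\|=\|R_2\|=1$. Choose $x\in K$ with $(R_1-R_2)\cdot x=\delta$, and set $t=R_2\cdot x\in[-1,1]$. Then $R_1\cdot x=t+\delta$.

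Choose $y\in K$ with $R_2\cdot y=1$ if $t\ge0$, and with $R_1\cdot y=1$ if $t<0$. Neither reward exceeds $1$ on $K$, so in both cases
$$
t\,(R_1\cdot y)\le t\le t\,(R_2\cdot y).
$$
The point $z=\tfrac12(x-ty)$ lies in $K$, by symmetry and convexity. It satisfies $R_2\cdot z\le0$ and $R_1\cdot z\ge\delta/2$, so (2) gives the claim. ∎

**Proof of Theorem 5.** If $c(R)\in N$, then $R\in N$, and so $c(R)=0$. By Lemma 1, $\|\cdot\|$ is therefore a norm on $\operatorname{Im}c$. Norms on a finite-dimensional space are equivalent, so we can fix $C\ge1$ such that $\|\cdot\|$ and $n$ agree within a factor of $C$ on $\operatorname{Im}c$, and $m(u,v)$ and $n(u-v)$ agree within a factor of $C$ for $u,v\in\operatorname{Im}\sigma$.

Write $u_i=\sigma(R_i)$ and $d=d(R_1,R_2)$. If both rewards are trivial, then $u_1=u_2=0$, so $d=0$. If $R_1$ is trivial, then both inequalities in Definition 4 read $0=0$. Assume now that $R_1$ is non-trivial. Each $R_i$ is a positive multiple of $u_i$ plus a trivial reward, and $n(u_1)=1$. Hence
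$$
\frac{\operatorname{Reg}(R_1,R_2)}{\|R_1\|}=\frac{\operatorname{Reg}(u_1,u_2)}{\|u_1\|},\qquad C^{-1}\le\|u_1\|\le C. \tag{3}
$$

*Soundness.* Lemma 2 gives $\operatorname{Reg}(u_1,u_2)\le\|u_1-u_2\|\le C^2d$. By (3), we may take $U=C^3$.

*Completeness.* If $u_2=0$, then $d\le C^2\|u_1\|=C^2\operatorname{Reg}(u_1,u_2)$. Otherwise $n(u_2)=1$, and we put $\lambda=\|u_1\|/\|u_2\|$. Then
$$
n(\lambda u_2-u_2)=|\lambda-1|=|n(\lambda u_2)-n(u_1)|\le n(u_1-\lambda u_2),
$$
so $n(u_1-u_2)\le2\,n(u_1-\lambda u_2)$. Since $u_1$ and $\lambda u_2$ have equal range, Lemma 2 gives
$$
d\le2C^2\|u_1-\lambda u_2\|\le4C^2\operatorname{Reg}(u_1,\lambda u_2)=4C^2\operatorname{Reg}(u_1,u_2).
$$
By (3), we may take $L=1/(4C^3)$. ∎

### A.2 Optimal Constants and Equivalent Rewards

**Proof of Corollary 6.** We may assume that $R_1$ is non-trivial, so that $\|u_1\|=1$ in (3). If $R_2$ is non-trivial, apply Lemma 2 to $u_1$ and $u_2$. If $R_2$ is trivial, then the distance and the normalised regret both equal $1$, which also shows that $U$ cannot be lowered. For $R_2=-R_1$, the distance is $2$ and the normalised regret is $1$, so $L$ cannot be raised. ∎

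**Proof of Corollary 7.** If $R_1-\lambda R_2\in N$ with $\lambda>0$, then $J_{R_1}-\lambda J_{R_2}$ is constant, and the orderings agree. Conversely, suppose that they agree. If one reward is trivial, then both are, and $\lambda=1$ works. Otherwise put $\lambda=\|R_1\|/\|R_2\|$. Then $\operatorname{Reg}(R_1,\lambda R_2)=0$, so Lemma 2 gives $\|R_1-\lambda R_2\|=0$. Now apply Lemma 1. ∎

### A.3 Partial Identifiability

**Proof of Lemma 8.** The members of $R+N$ that ignore $s'$ are the functions $\bar R-B\Phi$. Adding a constant to $v$ adds that constant to $h_\alpha(v)$. Hence $\bar R-B\Phi\in X_\alpha$ if and only if $V=\Phi$ solves (1). There is exactly one such $\Phi$, and for it $\bar R-B\Phi=A_R^\alpha$. ∎

**Proof of Theorem 9.** By Lemma 8, the map $R\mapsto A_R^\alpha$ is onto $X_\alpha$, and its fibres are the cosets of $N$. For any fixed $\beta>0$, a positive probability vector equals $\operatorname{softmax}(\beta v)$ for a vector $v$ that is unique up to an additive constant. The condition $h_\alpha(v)=0$ fixes this constant. Thus $A\mapsto\operatorname{softmax}(\beta A)$ is a bijection from $X_\alpha$ to $\Pi^+$, which proves the claims about $b_\beta$ and $e_\alpha$.

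If $\bar R_2-B\Phi$ is non-positive with zero set $o^\star(R_1)$, then it has a zero in every state, so it lies in $X_0$. By Lemma 8 it equals $A^0_{R_2}$, and hence $o^\star(R_2)=o^\star(R_1)$. For the converse, take $\Phi$ to be the optimal value function of $R_2$. ∎

**Proof of Theorem 10.** We first find a reward $D$, non-trivial under $\tau$ and $\gamma$, such that $f(R+tD)=f(R)$ for all $R$ and all real $t$.

In case 1, choose $(s,a,s')$ with $\tau(s'\mid s,a)\ne\tau'(s'\mid s,a)$. Set $D(s,a,x)=\mathbf 1[x=s']-\tau'(s'\mid s,a)$, and let $D$ vanish at all other state–action pairs. Its mean under $\tau'$ is zero everywhere. Its mean under $\tau$ is non-zero at $(s,a)$ only. The uniform policy therefore has non-zero return, while a policy that never takes $a$ has return zero.

In case 2, consider the rewards $D(s,a,s')=\Phi(s)-\gamma'\Phi(s')$. They satisfy $\bar D=B'\Phi$, where $B'$ is $B$ with $\gamma'$ in place of $\gamma$. Suppose that all of them are trivial. By Lemma 1, $\operatorname{Im}B$ then contains
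$$
(\gamma B'\Phi-\gamma'B\Phi)(s,a)=(\gamma-\gamma')\Phi(s)
$$
for every $\Phi$. So it contains all functions of the state alone. Since $\dim\operatorname{Im}B\le|\mathcal S|$, it contains nothing else. Then $B\Phi$ never depends on the action, which contradicts the non-triviality of $\tau$.

Given $D$, we have $\sigma(R\pm tD)=\sigma(R/t\pm D)\to\pm\sigma(D)$ as $t\to\infty$. The fibre of $R$ thus contains pairs whose distance tends to $1$. Moreover, $f(D)=f(0)$. All actions are optimal for $0$, whereas $A_D^0\ne0$ because $D\notin N$. Hence $D$ and $0$ are not OPT-equivalent. ∎

### A.4 Misspecification

We use the following observation of Skalse and Abate (2024). Suppose that $g\ne f$ and that every fibre of $f$ has diameter $0$. Then $f$ is $\epsilon$-robust to misspecification with $g$ if and only if
$$
\text{every }R\text{ has an }R'\text{ with }g(R)=f(R')\text{ and }d(R,R')\le\epsilon. \tag{4}
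$$
Necessity is immediate from Definition 11. Conversely, (4) gives $\operatorname{Im}g\subseteq\operatorname{Im}f$. If $f(R'')=g(R)$, then $d(R',R'')=0$, so $d(R,R'')\le\epsilon$.

**Proof of Theorem 12.** (a) By Theorem 9 and Corollary 7, criterion (4) applies, and says that $g(R)=f(\lambda R)$ for some $\lambda=\lambda(R)>0$. The identity $h_\alpha(\lambda v)=\lambda h_{\alpha/\lambda}(v)$ and Lemma 8 give $A^\alpha_{\lambda R}=\lambda A_R^{\alpha/\lambda}$. Hence $b_\beta(\lambda R)=b_{\lambda\beta}(R)$ and $e_\alpha(\lambda R)=e_{\alpha/\lambda}(R)$.

(b) The policy $f(R)$ determines $o^\star(R)$, so (4) applies. By surjectivity, $f$ maps the OPT-class of $R$ onto the set of policies in $\Pi^+$ whose most probable actions are those in $o^\star(R)$. Thus (4) says that $g\in F$.

(c) Criterion (4) applies by Theorem 9. The distance $d_{\tau,\gamma}(R,R')$ is $0$ if both rewards are trivial, and $1/2$ if exactly one is. Otherwise it is $\sin(\theta/2)$, where $\theta$ is the angle between $c(R)$ and $c(R')$.

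(d) For $f=o^\star$, condition (4) would force $g=f$. Now let $o\ne o^\star$ be a selection. Among the rewards with $o(R)\ne o^\star(R)$, choose $R$ with $|o^\star(R)|$ least. The reward $R'=\mathbf 1_{o(R)}-1$ lies in $X_0$, so $o^\star(R')=o(R)\subsetneq o^\star(R)$. By minimality, $o(R')=o^\star(R')=o(R)$, although $R$ and $R'$ are not OPT-equivalent.

Finally, every selection has a finite image. Outside the stated exception, $\dim(\mathcal R/N)\ge|\mathcal S|(|\mathcal A|-1)\ge2$, so Corollary 7 gives infinitely many ORD-classes. ∎

**Proof of Theorem 13.** Suppose that $f_1$ is $\epsilon$-robust to misspecification with $f_2$. The fibres of $f_1$ have diameter at most $\epsilon$. Each value of $f_2$ equals $f_1(R)$ for some $R$, and its fibre lies within distance $\epsilon$ of $R$. So the fibres of $f_2$ have diameter at most $2\epsilon$. However, at least one $\tau_i$ differs from $\tau$ (respectively, at least one $\gamma_i$ differs from $\gamma$). Applying Theorem 10 to that $f_i$ gives a contradiction, both for $d_{\tau,\gamma}$ with $\epsilon<1/2$ and for OPT with $\epsilon=0$. ∎
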